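# Languages with a Finite Kernel Are Learnable and Need Not Be Context Free

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clark, Eyraud and Habrard write down a grammar for a language by observing how the strings of a finite set combine, and call the set a kernel if no sentence is ever missed. They prove that their learner succeeds on context free languages satisfying two further conditions. We ask what the existence of a finite kernel implies by itself. We construct a language, over a large finite alphabet, that has a finite kernel and is not context free. We show that the original algorithm, unchanged, identifies every language with a finite kernel in the limit from positive data and membership queries, without the finite context property. It therefore learns a non context free language. The gain in power is limited: every language with a finite kernel is generated from finitely many strings by a finite length increasing rewriting system, and so lies in LOGCFL.

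## 1 Introduction

A grammar formalism may be much more expressive than the part of it that a learner can reach. The Contextual Binary Feature Grammars of Clark, Eyraud and Habrard [1, 2] can require several features of one substring, as conjunctive grammars do [3], and they define some non context free languages. The learning theorem of [1], however, covers only context free languages with the finite kernel property and the finite context property. Its authors expected that acquiring non context free languages would require changes to the method.

There is a reason for this expectation. Every feature that the learner assigns to a long string is inherited from a single string in a finite set. Conjunction arises only when the contexts of one such string are covered by the contexts of several others, and in any given context one of those others would have sufficed. It is thus natural to ask whether a finite kernel forces a language to be context free. To our knowledge this question has not been considered.

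We answer it as follows. Section 3 shows that languages with a finite kernel are growing context sensitive. Section 4 contains our main result, a language with a finite kernel that is not context free. Section 5 shows that the algorithm of [1] identifies every language with a finite kernel, including this one.

## 2 Basic Definitions

The empty string is $\lambda$, and a language is a nonempty set $L\subseteq\Sigma^+$. A context is a pair $(l,r)$ of strings, and $(l,r)\odot u=lur$. For a set $D$ of strings, $Sub(D)$ is the set of their nonempty substrings and $Con(D)$ is the set of contexts in which these occur in $D$. Put $C(u)=\{(l,r)\mid lur\in L\}$. We write $u\le v$ if $C(u)\subseteq C(v)$, that is, if replacing $u$ by $v$ preserves membership in $L$. Two strings are congruent if they have the same contexts.

The next two definitions are from [1].

**Definition 1.** Let $K$ be a finite set of nonempty strings and $F$ a set of contexts containing $(\lambda,\lambda)$. Put $F_L(u)=C(u)\cap F$. The grammar $G_0(K,L,F)$ assigns features to strings as follows. A letter $a$ has $f(a)=F_L(a)$ if $a\in K$, and no features otherwise. For $|w|>1$, $f(w)$ is the union of the sets $F_L(k_1k_2)$ over all splits $w=w_1w_2$ into nonempty strings and all $k_1,k_2$ with
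$$k_1,\ k_2,\ k_1k_2\in K,\qquad F_L(k_1)\subseteq f(w_1),\qquad F_L(k_2)\subseteq f(w_2).$$
The grammar generates $w$ if $(\lambda,\lambda)\in f(w)$.

**Definition 2.** $K$ is a *kernel* for $L$ if $G_0(K,L,F)$ generates every string of $L$, whatever $F$ is.

Write $f_K$ for the feature map when $F$ is the set of all contexts. We use three facts from [1, Lemmas 6–8], each proved by induction on length. Enlarging $K$ can only enlarge $f$. For every $F$ we have $f(w)\supseteq f_K(w)\cap F$. Finally, $f_K(w)\subseteq C(w)$.

## 3 Kernels

### 3.1 Covers

Each set $f_K(w)$ is a union of sets $C(k)$ with $k\in K$. The grammar therefore depends only on which *covers* $C(k)\subseteq C(k_1)\cup\dots\cup C(k_s)$ hold in $K$, and there are finitely many candidates.

**Lemma 1.** *For every finite $K$ there is a finite $F_K\subseteq Con(L)$ such that, whenever $F\supseteq F_K$, the grammar $G_0(K,L,F)$ generates exactly $\{w\mid(\lambda,\lambda)\in f_K(w)\}$. This set is contained in $L$.*

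*Proof.* For each $k\in K$ and $A\subseteq K$ with $C(k)\not\subseteq\bigcup_{k'\in A}C(k')$, put a context witnessing this into $F_K$. A cover then holds after intersection with $F$ if and only if it holds outright. By induction on $|w|$, the same products $k_1k_2$ contribute to $f(w)$ and to $f_K(w)$, so $f(w)=f_K(w)\cap F$. □

Hence $K$ is a kernel exactly when $(\lambda,\lambda)\in f_K(w)$ for all $w\in L$. Write $k\vdash w$ if $k\in K$ and $C(k)\subseteq f_K(w)$.

**Lemma 2.** *Let $K$ consist of all nonempty strings up to some length.*

1. *$k\vdash k$ for all $k\in K$.*
2. *If $k_i\vdash w_i$ for all $i$ and $k_1\cdots k_s\in K$, then $k_1\cdots k_s\vdash w_1\cdots w_s$.*
3. *If $k\in K$, $C(k)\subseteq\bigcup_i C(k_i)$ and $k_i\vdash w$ for all $i$, then $k\vdash w$. In particular, $k\le k'$ and $k'\vdash w$ give $k\vdash w$.*

*If every $w\in L$ has some $k\in L$ with $k\vdash w$, then $K$ is a kernel.*

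*Proof.* Item 2 follows from Definition 1 by induction on $s$, and item 1 follows from it by splitting $k$ into letters. The rest is immediate. □

*Example.* The language $\{a^nb\mid n>0\}\cup\{a^nc^m\mid n>m>0\}$ is given in [1] as one without the finite context property. It satisfies $ab\le aab$, $aac\le aaac$ and $aac\le aaacc$. By Lemma 2, the strings of length at most 5 form a kernel for it.

### 3.2 Kernels and Rewriting Systems

**Theorem 1.** *Let $L$ have a kernel whose strings have length at most $\ell$. Then $L$ is generated from its strings of length at most $\ell$ by the rewriting rules $k\to u$ with $k\le u$ and $0<|k|\le\ell<|u|\le2\ell$.*

*Proof.* These rules preserve $L$. Conversely let $w\in L$ with $|w|>\ell$. Call an occurrence $w=lur$ *replaceable* if some $k\vdash u$ has $lkr\in L$. The whole of $w$ is replaceable.

If $u$ is replaceable and $|u|>1$, then $(l,r)\in f_K(u)$. So $u=u_1u_2$ with $k_1\vdash u_1$, $k_2\vdash u_2$ and $lk_1k_2r\in L$. Since $k_i\le u_i$, both $lk_1u_2r$ and $lu_1k_2r$ are in $L$, and both halves are replaceable. Passing repeatedly to the longer half, we reach a replaceable $u$ with $\ell<|u|\le2\ell$. Thus $w$ comes from a shorter string $lkr\in L$ by one rule. □

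**Corollary 1.** *A language with a finite kernel is growing context sensitive, and so lies in LOGCFL. If every string in the kernel is congruent to a letter, the language is context free.*

*Proof.* Write left hand sides with nonterminal copies of the letters, and allow either copy of each letter in right hand sides and axioms. The resulting grammar is strictly growing, and such grammars generate only languages in LOGCFL [4]. In the second case every left hand side needed can be taken to be a letter. □

The language $\{a^nb^nc^nd\mid n>0\}$, used in [1] to illustrate the formalism, has no finite kernel. For $n>2\ell$, a substring of length at most $2\ell$ misses all the $a$'s or all the $c$'s, so replacing it cannot give a shorter sentence.

## 4 A Non Context Free Language

We first describe the idea. A string will contain a *core*, made of two crossing palindromes, and many *clues*, each of which also contains crossing palindromes. Links force the core and the clues to agree on whether their palindromes are intact. Disagreement is a context free condition, and we put all disagreeing strings into the language.

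One intact clue then certifies membership, and a cover can recognise it. If the core is broken, the context shows which half of the clue is worth checking. If the core is intact, the clue can be spent on one step of uncrossing the core. A context free grammar, in contrast, can check only one of any two crossing palindromes.

### 4.1 Clues and Links

Let $\Delta$ be a linearly ordered alphabet consisting of $Q=2^{32}$ *digits* and a symbol $\diamond$. Let $\Gamma=\Delta\cup\{e_0,e_1\}$, where $e_0,e_1$ are *terminators*. A *mark* is $0$, $1$ or an element of $\Delta$, where $0,1\notin\Delta$. Marks in $\Delta$ are called *tokens*.

The alphabet $\Sigma_0$ consists of a letter $¢$, a barred copy $\bar\Delta$ of $\Delta$, the letters $c^\mu$ for $c\in\Gamma$ and any mark $\mu$, and the letters $\#^\mu$ for $\mu\ne0$. We write $c$ for $c^0$. We are interested in strings of the shape
$$p\ ¢\ \varphi\ \#^\mu\ \tau. \tag{1}$$
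Here the *prefix* $p$ is in $\bar\Delta^*$, the *field* $\varphi$ consists of letters $c^\nu$ with $c\in\Gamma$, and the *tail* $\tau$ is in $(\Delta\cup\bar\Delta)^*$.

**Lists.** In the field, read $e_0$, with any mark, as a closing bracket. Read a nonzero mark as an opening bracket placed just after its letter. Suppose the brackets match. The letters directly inside a matching pair, including the closing $e_0$, form the *list* of the letter that opened it. A letter with mark $0$ has an empty list. Field letters in no list are *roots*.

Cutting a list after each terminator divides it into *clues*. The *content* of a clue is the word over $\Delta$ spelled by its other letters, ignoring marks.

In the tail, the barred letters act as terminators. The clues they end form the list of $\#$. The remaining suffix, possibly empty, is one more clue, the *anchor*.

The first clue in the list of a letter carrying a token is *void*. All other clues are *real*.

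**Arrivals.** Read the field with a stack of brackets and clues. At each letter $b^\mu$, do the following in order.

1. Pop the clues lying on top of the stack. They *arrive* at this letter, in the order popped.
2. If $b=e_0$, pop a bracket.
3. If $b$ is a terminator, push the clue that it ends.
4. If $\mu\ne0$, push a bracket.

Step 1 is also performed at $\#$, so every field clue arrives somewhere.

**Definition 3.** A string is *well formed* if it has shape (1), its brackets match, its roots are $|p|$ in number and none is a terminator, and every field letter and $\#$ is *balanced*. A letter is balanced if the number of clues in its list equals the number of arrivals, plus one if it carries a token.

In a well formed string, the *successor* of the $i$th arrival at a letter is the $i$th real clue in that letter's list. The successor of a tail clue is the next tail clue. The successor of the anchor is an additional object, the *core*.

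A *link* joins each real clue to its successor. A real clue has at most one link of each of three kinds: to its successor, from a field clue, and from the preceding tail clue.

**Values.** The core and each real clue have two *columns*, and each column has a value.

Column 1 of the core compares the reversed prefix with the word of roots. Column 2 compares the reversed word of tokens, including any token on $\#$, with the barred letters of the tail. Bars and other marks are ignored. Summing the balance conditions shows that the words in column 2 have equal length. The value is $0$ if the two words agree. Otherwise it is $1$ or $2$, according to which word is smaller at the first difference. A nonzero value $j$ *points* to column $j$ of the anchor.

A *table* is a word $x_1\diamond x_2\diamond\dots\diamond x_{208}$ whose *blocks* $x_i$ are words of digits. Group the blocks into 52 *rows* of four consecutive blocks. In each row, the first and third blocks form a *cell* of column 1, and the second and fourth form a cell of column 2. A cell is *intact* if its blocks are reversals of each other, and *broken* otherwise.

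If the content of a clue is a table with $s$ broken cells in column $j$, that column has value $\min(8,\lfloor s/3\rfloor)$. If the content is not a table, both values are $0$. Identify the values $1,\dots,8$ with the maps from the three kinds of link to $\{1,2\}$. A nonzero value thus *points*, along each link, to one column at the other end.

Let $Y_{j,v}$ be the set of contents whose column $j$ has value $v$. It is context free, being a finite union of a regular set and of concatenations of context free conditions on single rows.

**Definition 4.** An object is *clean* if both its values are $0$. A link is *violated* if a nonzero value at one end points to a column of value $0$ at the other. $J$ is the set of nonempty strings over $\Sigma_0$ that are ill formed or have a violated link. $H$ is the set of well formed strings with a clean core.

**Lemma 3.** *In a well formed string with no violated link, the core and the real clues are either all clean or all unclean.*

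*Proof.* If one end of a link is unclean, so is the other. A successor clue is real and ends further to the right, so following successors from any real clue leads to the core. □

We use the following rewriting rules, for $a,d,t\in\Delta$, $c\in\Gamma$, $b\in\Gamma\cup\{\#\}$ and $m\in\{0,1\}$:
$$\begin{array}{ll}
\text{(R1)}\quad ¢\to\bar a\,¢\,a, &\qquad \text{(R2)}\quad \#^1\to\#^t\,\bar t,\\
\text{(R3)}\quad b^t\to b^t\,d, &\qquad \text{(R4)}\quad c^m\,b^t\to c^t\,e_m\,b^1 .
\end{array}$$
Rule R4 moves a token to the left. It makes the void clue of $b$ real and gives $c$ a new void clue.

**Lemma 4.** *Each rule preserves well formedness and the values of the core. Every clue keeps its successor, and every real clue stays real with the same content.*

*Proof.* R1 inserts a root with no arrivals and no list, together with a matching prefix letter. R2 inserts a token, a void clue and a matching barred letter. R3 lengthens a void clue.

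In R4 the word of tokens is unchanged, and $c$ keeps its arrivals and its real clues. The new letter $e_m$ has no arrivals and no list. After $c^te_m$ the stack is as it was after $c^m$, with the new clue on top. So $b$ gains a first arrival and a first real clue, and all other pairings are unchanged. □

### 4.2 Wildcards

To give $J$ a kernel we add the nonterminals of a grammar for it as new letters. The resulting set of sentential forms must be closed under R1–R4, so the grammar has to be chosen with care.

A *machine* is a finite set of instructions $\alpha\xrightarrow{\sigma}\beta$, with $\sigma\in\Sigma_0\cup\{\lambda\}$. Such an instruction turns a configuration $\alpha\gamma$ into $\beta\gamma$ while reading $\sigma$. The machine accepts the strings that can take a fixed initial symbol to a fixed final symbol. We describe machines as nondeterministic pushdown automata that see a bounded part of the stack, with the state written at the front.

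**Lemma 5.** *Some machine accepts $J$ and has the following property.*

$(*)$ *For each rule $k\to z$ among R1–R4 and each reachable configuration, every configuration obtainable from it by reading $k$ is also obtainable by reading $z$.*

*Proof.* The machine first chooses one of four checkers. To *raise the alarm* is to enter a state that can change the stack freely and accepts every continuation. Each checker also runs the finite automaton for shape (1), and accepts nonempty inputs not of that shape. The two sides of each rule act identically on this automaton.

A checker may *test* a real clue. It guesses $(j,v)$ and pushes a marker recording the guess. It then pushes the start symbol $S$ of a Greibach normal form grammar for $Y_{j,v}\setminus\{\lambda\}$, unless it guesses that the content is empty and $\lambda\in Y_{j,v}$. Each content letter of the clue rewrites the top grammar symbol, leaving the state unchanged. At the end of the clue the marker must be on top, or the run dies.

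A test is started while reading a letter with mark $1$, for the first clue of its list, or while reading a terminator, for the next clue. Tests are optional, and none is started on account of a token. A violated link is witnessed by one column at each end.

*Checker A* pushes the prefix, matches the brackets and pops one prefix letter for each root. It raises the alarm if the conditions on brackets or roots fail. It records column 1 of the core, may test the anchor, and accepts if the results witness a violation.

*Checker B* pushes the tokens and pops one at each barred tail letter. It records column 2 of the core and treats the anchor as A does.

*Checker C* tests two consecutive tail clues and accepts if the results witness a violation.

*Checker D* first runs the arrival procedure with a *counter* in place of each clue. The counter bears the result of testing that clue, or is blank. At $e_1$, any test of the next clue is started before the counter is pushed. Counters are popped by $\lambda$-moves, and the first such move commits the checker to passing the next letter.

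Instead of passing a letter $b^\mu$, checker D may *select* it, once. If it has selected nothing earlier, it must select $\#$. On selecting, it leaves the counters in place, adds a blank one if $\mu$ is a token, and covers them with a lid. It then reads the list of $b$, possibly testing its real clues, and uses brackets to skip deeper lists. At each terminator of the list it removes the counter under the lid. It accepts if there is no such counter, or if the two test results witness a violation, or if a counter remains when the list ends. The list ends at once if $\mu=0$, and at the end of the input if $b=\#$.

Together the checkers accept exactly $J$. We verify $(*)$ rule by rule.

*R1.* Checker A pushes $\bar a$ and cancels it against $a$. For the others the extra letters have no effect, provided D passes $a$.

*R2.* Checker B pushes and pops $t$. Checker D adds and removes a blank counter. Any test that could start at $\#^1$ can start at $\bar t$.

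*R3.* The letter $d$ lies in an untested clue. It has no effect, provided D passes it.

*R4.* For A and C, reading $c^te_m$ can have the effect of $c^m$, and $b^1$ permits everything that $b^t$ does. Checker B pushes the same token on both sides.

For D, reading $c^te_m$ can reproduce the effect of $c^m$ if $c$ or an earlier letter is selected. When $c$ itself is selected, the blank counter added for $t$ is removed at $e_m$. If nothing has been selected by the end of $c^m$, then reading $c^te_m$ can reproduce its effect with one extra blank counter on top. If $b$ is then passed, this counter is popped with the others. If $b$ is selected, it takes the place of the blank counter that $b^t$ would have added. □

Let $\rho\ge2$ bound the lengths of the words $\alpha,\beta$ in the instructions. Take a nonterminal $[\alpha,\beta]$ for all words of length at most $\rho$. Take a production $[\alpha,\beta]\to\sigma$ for each instruction, and also all productions
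$$[\alpha,\alpha]\to\lambda,\qquad[\alpha,\beta]\to[\alpha,\gamma][\gamma,\beta],\qquad[\alpha Z,\beta Z]\to[\alpha,\beta],$$
where $Z$ is a single symbol. Then $[\alpha,\beta]$ derives exactly the strings that take $\alpha$ to $\beta$. This is the usual conversion of a pushdown automaton to a grammar, applied after buffering up to $\rho$ top symbols in the finite control.

Call a nonterminal a *wildcard* if it derives some string over $\Sigma_0$, and let $W$ be the set of wildcards. Let $\hat J$ be the set of sentential forms over $\Sigma_0\cup W$. Thus $\hat J\cap\Sigma_0^*=J$.

**Lemma 6.** *$\hat J$ is closed under R1–R4.*

*Proof.* Add the instruction $\alpha\xrightarrow{X}\beta$ for each wildcard $X=[\alpha,\beta]$. By the same conversion, the extended machine accepts $\hat J$. It reaches no new configurations, since each wildcard can be replaced by a string that it derives. Now apply $(*)$ to the part of an accepting run that reads the left hand side of the rule. □

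**Definition 5.** With one further letter $\top$, let
$$L_*=\hat J\ \cup\ H\ \cup\ \Sigma_0^*\,\top\,\Sigma_0^* .$$

### 4.3 The Kernel

Contexts now refer to $L_*$, and $K$ is the set of nonempty strings of length at most 5. We use Lemma 2 freely, along with three observations.

First, $k\le z$ for every rule $k\to z$ among R1–R4, by Lemmas 4 and 6. Hence, for $z\in\Delta^*$,
$$b^t\vdash b^tz\qquad\text{and}\qquad\#^1\vdash\#^tz\,\bar t. \tag{2}$$

Second, a sentence containing a wildcard lies in $\hat J$. So if a wildcard $X$ derives a string $y$ over $\Sigma_0\cup W$, then $X\le y$. If $y$ is nonempty, induction on the derivation gives $X\vdash y$. In a step $X\to X_1X_2$ where one factor derives $\lambda$, we use the fact that $X$ derives the other factor.

Third, $C(\top)=\Sigma_0^*\times\Sigma_0^*$. So $\top\le\sigma\top$ and $\top\le\top\sigma$ for $\sigma\in\Sigma_0$, and $\top\vdash u$ implies $\top\vdash lur$ for all $l,r\in\Sigma_0^*$.

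The next lemma is the only place where we use a cover by more than one string.

**Lemma 7.** *Let $c,b,t,m$ be as in R4. Let $x\in\{e_0,e_1\}$ if $b\in\Gamma$, and $x\in\bar\Delta$ if $b=\#$. Suppose $b^1\vdash g$, $z\in\Delta^*$ and $y\in Y_{1,0}\cap Y_{2,0}$. Then*
$$\top\vdash c^t\,z\,e_m\,g\,y\,x .$$

*Proof.* Call this string $w$. Put $u=c^mb^tx$, and put $u_s=c^te_mb^1s\,x$ for any string $s$. Let $\mathcal X$ be the set of wildcards that derive every nonempty string in $Y_{1,0}\cap Y_{2,0}$. We claim that
$$C(\top)\subseteq C(u)\cup\bigcup_{X\in\mathcal X}C(u_X)\qquad\text{and}\qquad C(\top)\subseteq C(u)\cup C(u_\lambda). \tag{3}$$

Let $l,r\in\Sigma_0^*$ with $lur\notin L_*$. Then $lur$ is well formed, has no violated link and has an unclean core. The void clue of $b$ ends at $x$. Its successor is a real clue, which is unclean by Lemma 3.

For any $s\in\Delta^*$, rules R3 and R4 turn $lur$ into $lu_sr$. By Lemma 4, the void clue becomes a real clue with content $s$, linked to the same unclean successor. A nonzero value of that successor points along this link to some column $j$, which does not depend on $s$. So $lu_sr\in J$ for every $s\in Y_{j,0}$, and in particular for $s=\lambda$.

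Fix a nonempty $s\in Y_{j,0}$. Checker C or D accepts $lu_sr$ by a run that starts the test $(j,0)$ at $b^1$. Reading $s$ then takes a configuration $qS\gamma$ to $q\gamma$ without inspecting $\gamma$. The wildcard $X=[qS,q]$ derives every nonempty string of $Y_{j,0}$, so $X\in\mathcal X$. The extended machine accepts $lu_Xr$. This proves (3).

By (2) and R4 we have $c^mb^t\vdash c^tze_mg$. Rule R3 lets us append the letters of $y$ one at a time, and so $u\vdash w$. If $y\neq\lambda$, then $X\vdash y$ and hence $u_X\vdash w$ for every $X\in\mathcal X$. If $y=\lambda$, then $u_\lambda\vdash w$. In either case (3) gives $\top\vdash w$. □

**Lemma 8.** *$K$ is a kernel for $L_*$.*

*Proof.* The start wildcard and $\top$ are both sentences. The observations above therefore deal with $\hat J$ and $\Sigma_0^*\top\Sigma_0^*$. It remains to find, in each $w\in H\setminus J$, a substring $u$ with $\top\vdash u$. By Lemma 3 all real clues of $w$ are clean.

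If $\#$ has mark 1, let $g_\#=\#^1$. If it carries a token $t$, its void clue ends in $\bar t$ because the core is clean, and we let $g_\#$ be the substring from $\#^t$ through this $\bar t$. In both cases $\#^1\vdash g_\#$.

Suppose the field contains a token, and let $c^t$ be the last field letter carrying one. The next letter has no arrivals and no token, so by balance it has mark $0$. The same holds for each following letter up to and including the first terminator. So $c^t$ is followed by $ze_m$ with $z\in\Delta^*$.

The letter $b$ after $e_m$ has an arrival, so its list contains a real clue. If $b$ is in the field, it has mark 1. By the argument just given it is followed by $yx$, with $y\in\Delta^*$ and $x\in\{e_0,e_1\}$. If $b=\#$, then $g_\#$ is followed by $yx$ with $x$ barred. In both cases $y$ is the content of a real clue, so Lemma 7 applies.

Suppose instead that the field contains no token. Reading from the left, balance shows that every field letter is a root with mark $0$. As the core is clean, R1 gives $¢\vdash p\,¢\,\varphi$. Hence $¢\#^1\vdash p\,¢\,\varphi\,g_\#$. Finally $\top\le¢\#^1$, because a string over $\Sigma_0$ containing $¢\#^1$ is either ill formed or has a clean core. □

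### 4.4 Context Free Grammars

Suppose that $L_*$ has a grammar in Chomsky normal form with nonterminal set $V$. We will cut and paste parse trees of strings in $H$ to obtain a well formed string with an unclean core and no violated link. Such a string is not in $L_*$.

Define families of strings, with each occurrence chosen independently, by
$$U_0(c)=c,\qquad U_h(c)=c^1B_{1,1}\cdots B_{h-1,1}B_{h,0},$$
$$B_{h,m}=U_{h-1}(d_1)\cdots U_{h-1}(d_s)\,U_{h-1}(e_m),$$
where $d_1\cdots d_s$ is any table. The clue with this content has *height* $h$.

Fix a digit $d$ and an integer $n\ge2$. A *standard* string has the form
$$\bar p_n\cdots\bar p_1\,\bar d\ ¢\ d^{t_1}e_0^{t_2}\cdots e_0^{t_n}e_0\ \,U_n(a_1)\cdots U_n(a_n)\ \#^1\,z_1\bar q_1\cdots z_n\bar q_n\,z_{n+1},$$
where the $p_i,t_i,a_i,q_i$ are digits and the $z_i$ are tables. Tail clues have height $n+1$.

Standard strings are well formed. Indeed, suppose that $h$ clues arrive at the first letter of $U_h(c)$. By induction on $h$, all its letters are balanced and it leaves $h$ clues on the stack, above the clue ended by $c$ if $c$ is a terminator. The letters carrying tokens are balanced, and together with the final $e_0$ they supply $n$ arrivals at $a_1$.

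The digits $p_i,t_i,a_i,q_i$ form four blocks of length $n$. We regard these as one more row, whose two cells are the columns of the core.

**Lemma 9.** *Each gap between letters of a standard string can be given one of at most $(4n+5)\,210^{n+1}$ addresses, with the following property. Let $lur$ and $l'u'r'$ be standard, where $u$ and $u'$ have the same addresses at their left ends and at their right ends. Then $lu'r$ is standard. Moreover, in each of its real clues, all but at most two rows are inherited: they are rows of the same height from one of the two given strings, lying wholly in $l$, $u'$ or $r$.*

*Proof.* The *backbone* consists of the $4n+4$ letters outside all $B_{h,m}$ and all $z_i$. The address records how many backbone letters lie to the left of the gap. For each $h\le n$, it records whether the gap is at the start of, or strictly inside, some $B_{h,m}$. If so, it records how many of that clue's 207 symbols $\diamond$ and its terminator lie to the left. It also records the number of symbols $\diamond$ read in the current tail clue.

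The address determines which letters may come next and the address after each of them. Addresses are thus the states of a deterministic automaton for the standard strings, which gives the first claim.

The *span* of a row runs from the gap where the row begins to the gap before its closing $\diamond$ or terminator, or to the end of the string for the last row of the anchor. Spans within one clue are disjoint. So at most two of them contain an end of $u'$, and the other rows are inherited. □

In a cell with blocks of equal length, a *pair* consists of two positions that correspond under reversal. A node of a parse tree *separates* a pair if its yield contains exactly one of the two positions. A cell is *loose* if some node separates at least half of its pairs.

**Lemma 10.** *In any parse tree, every row whose four blocks have the same length has a loose cell.*

*Proof.* Let the length be $M$. Descend from the root, always to a child containing at least as many of the $2M$ positions of the first cell as its sibling. Stop when at most $M$ remain; more than $M/2$ then remain. If they lie in one block, the first cell is loose. Otherwise the node contains the whole second block and only part of the third, so it separates every pair of the second cell. □

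We now fix the block lengths, using a parameter $\kappa$. Let $n_h$ be the number of real clues of height at least $h$. It depends only on $n$ and on the block lengths at greater heights. Working downwards from $h=n+1$, give every block at height $h$ the length
$$M_h=4000\,\kappa\,n_h .$$
A standard string with these lengths is *perfect* if all its cells, including those of the core, are intact. Perfect strings belong to $H$. They have a common length $N$, which for fixed $n$ is polynomial in $\kappa$. The *label* of a perfect string is the element of a set of size $Q^{2n}$ given by the digits on the $2n$ pairs of its core.

A *run* is a set of $\kappa$ consecutive pairs in a cell of a clue. A *frame* consists of an interval of positions with a nonterminal, and at most two disjoint subintervals, called *holes*, each with a nonterminal. A string *fits* the frame if the first nonterminal derives the letters of the interval, with each hole replaced by its nonterminal.

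**Lemma 11.** *For fixed $n$ and large $\kappa$, each label $a$ has a nonempty set $\mathcal P_a$ of perfect strings with that label and the following property. If $w\in\mathcal P_a$ fits a frame and $R$ is a run, then some $w'\ne w$ in $\mathcal P_a$ fits the same frame and agrees with $w$ outside $R$.*

*Proof.* Start with all $Q^P$ perfect strings with label $a$, where $P$ is the number of pairs in clues. As long as the property fails for some $w$, frame and run $R$, delete $w$. Each choice of a frame, a run and the digits outside the run causes at most one deletion. So at most
$$(|V|+1)^3(N+1)^6\cdot N\cdot Q^{P-\kappa}$$
strings are deleted. For large $\kappa$ this is less than $Q^P$. □

**Lemma 12.** *$L_*$ is not context free.*

*Proof.* Since $210^2<Q^{1/2}$, we can choose $n$ with
$$2^{53}\,|V|\,\big((4n+5)\,210^{n+1}\big)^2<Q^{n/2}.$$
Then choose $\kappa$ as in Lemma 11.

*Breaking the core.* For each label $a$, choose $w_a\in\mathcal P_a$ and a parse tree for it. By Lemma 10, choose a node $\nu_a$ separating at least $n/2$ pairs in some column $j$ of the core. Also choose a loose cell in each row of the anchor.

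The *type* of $a$ records the nonterminal at $\nu_a$, the addresses at the ends of its yield, the column $j$, and the columns of the 52 chosen cells. There are fewer than $Q^{n/2}$ types, so some type has more than $Q^{2n-n/2}$ labels. The type determines the set $I$ of pairs in column $j$ that the node separates, and $|I|\ge n/2$. Hence two distinct labels $a,a'$ of this type agree outside $I$.

Exchange the subtrees at $\nu_a$ and $\nu_{a'}$. By Lemma 9 this gives parse trees of two standard strings. In both, column $3-j$ of the core has value $0$. In column $j$, the digits at the first difference appear in opposite orders in the two strings. So this column has value $1$ in one string and $2$ in the other.

Some column $j^*$ contains at least 26 of the chosen anchor cells. Keep the string in which the core points to $j^*$, and let $\nu$ be the node where the subtree was inserted. Call column $j$ of the core and column $j^*$ of the anchor *active*.

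An inherited row lies wholly inside or wholly outside the yield of $\nu$. The nodes that separated its pairs in its source tree are therefore still present. So at least 24 cells of the anchor's active column are inherited and loose. All inherited cells are intact. The string has at most $2n_h$ real clues of height at least $h$, since each field clue takes its terminator from $w_a$ or $w_{a'}$.

*Pins and pieces.* From now on we change only digits in clues. We maintain a set of *pinned* nodes, initially the root and $\nu$. Cutting the tree at these nodes divides it into *pieces*, whose holes are the next pinned nodes below. We keep every piece to at most two holes. If a new pin creates a piece with three holes, we also pin the lowest node that is an ancestor of two of them.

Each piece lies inside or outside the subtree at $\nu$. Its positions therefore correspond to positions of $w_a$ or of $w_{a'}$, and in those coordinates it defines a frame. We maintain the following invariant: on its own positions, each piece agrees with some string in the corresponding set $\mathcal P_a$ or $\mathcal P_{a'}$. That string fits the frame of the piece. Adding pins preserves the invariant.

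To *prepare* a real clue, choose a loose cell in each inherited row of the current tree, using Lemma 10, and pin a node witnessing its looseness. There are at least 50 such rows, so some column contains at least 24 of the chosen cells. Declare that column active. We prepare the anchor first, using the 24 cells already found.

*Breaking the clues.* Process the real clues in order of nonincreasing height. To process a clue of height $h$, first prepare it and the clues linked to it, unless they are already prepared. Let $v\in\{1,\dots,8\}$ be a value that points, along each link of the clue, to the active column at the other end. We break $3v$ of the chosen cells in its active column, one at a time.

So far at most $2n_h$ clues have been processed, including this one. Each has caused at most four clues to be prepared, at a cost of at most $104$ pins each. So there are at most $832n_h+2$ pins.

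Consider one of the cells to be broken. The ends of the yields of the pinned nodes cut its pairs into at most $2000n_h$ consecutive stretches. Within a stretch, all left positions lie in one piece and all right positions lie in one piece. For at least $M_h/2=2000\kappa n_h$ pairs these two pieces differ, because a pinned node separates the pair. Hence there is a run $R$ whose left positions all lie in a single piece containing none of its right positions.

Let $w$ be the string that the invariant provides for this piece. Apply Lemma 11 to $w$, the frame of the piece and $R$, obtaining $w'$. Replace the piece by a derivation witnessing that $w'$ fits the frame. The result is a parse tree with the same pinned intervals, and the invariant still holds. Its yield has changed only at left positions of $R$, and at one of them at least. So the cell is now broken and no other cell has changed.

*The result.* At the end we have a parse tree of a standard string. In each real clue, the active column has $3v$ broken inherited cells and at most two other broken cells, so its value is $v$. The other column has at most two broken cells, so its value is $0$.

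Every nonzero value, including that of the core, therefore points to an active column, and every active column is nonzero. No link is violated and the core is unclean. The string lies in $\Sigma_0^*\setminus(J\cup H)$, so it is not in $L_*$, a contradiction. □

**Theorem 2.** *There is a language that has a finite kernel and is not context free.*

*Proof.* Take $L_*$, and apply Lemmas 8 and 12. □

## 5 Algorithm

The learner receives an enumeration $w_1,w_2,\dots$ of $L$ and may ask membership queries. It identifies $L$ in the limit [5] if its hypothesis is eventually constant and correct. We use the algorithm of [1] exactly as stated there.

**Algorithm 1** ([1]). Start with $D=K=\emptyset$, $F=\{(\lambda,\lambda)\}$ and $G=G_0(K,L,F)$. On receiving $w_i$:

1. Add $w_i$ to $D$, and let $T=Con(D)\odot Sub(D)$.
2. If $G$ generates a string in $T\setminus L$, set $F=Con(D)$.
3. If $G$ misses a string in $T\cap L$, set $K=Sub(D)$ and $F=Con(D)$.
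4. Set $G=G_0(K,L,F)$ and output it.

Each update takes time polynomial in the total length of the sample [1, Theorem 1], whatever the target. The algorithm tests only strings in $T_\infty=Con(L)\odot Sub(L)$, so we first show that this is enough.

**Lemma 13.** *Let $K=Sub(D)$ and $F\supseteq Con(D)$ for some finite $D\subseteq L$. If $G=G_0(K,L,F)$ generates no string in $T_\infty\setminus L$, then it generates no string outside $L$.*

*Proof.* As $K$ is closed under nonempty substrings, $F_L(k)\subseteq f(k)$ for $k\in K$. Also $F_L(k)\ne\emptyset$, since $F\supseteq Con(D)$.

We show by induction on $|u|$ that $f(u)\ne\emptyset$ implies $u\in Sub(L)$. This is clear for letters. Otherwise $u=u_1u_2$, with $F_L(k_i)\subseteq f(u_i)$ for some $k_1,k_2$ and some $lk_1k_2r\in D$. By induction $u_1,u_2\in Sub(L)$.

Using the products of substrings of $lk_1k_2r$, the grammar generates both $lu_1k_2r$ and $lu_1u_2r$. The first is in $T_\infty$, and hence in $L$. So $(lu_1,r)\in Con(L)$. The second is then also in $T_\infty$, and hence in $L$. Thus $u\in Sub(L)$.

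Every generated string therefore lies in $Sub(L)\subseteq T_\infty$, and so in $L$. □

**Theorem 3.** *Algorithm 1 identifies in the limit every language with a finite kernel, from positive data and membership queries.*

*Proof.* Strings outside $Sub(L)$ contribute no features, so $L$ has a finite kernel inside $Sub(L)$. If the test in step 3 succeeded infinitely often, $K$ would eventually contain this kernel. After that the test could not succeed. So it succeeds only finitely often, and $K$ reaches a final value.

If the test in step 2 succeeded infinitely often, $F$ would eventually contain the set $F_K$ of Lemma 1 for this final $K$. After that the test could not succeed. So it too succeeds only finitely often.

The hypothesis thus converges to a grammar that agrees with $L$ on every $T$, and hence on $T_\infty$. Since $L\subseteq T_\infty$, it generates all of $L$. By Lemma 13 it generates nothing else. □

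**Corollary 2.** *Algorithm 1 identifies in the limit a language that is not context free.*

## 6 Discussion

The guarantee in [1, 2] concerns context free languages with both the finite kernel property and the finite context property. The first property gives a finite kernel [1, Lemma 10], so Theorem 3 contains that guarantee. It extends it in two directions: to context free languages without the finite context property, such as the example in Section 3.1, and to languages that are not context free.

Yoshinaka [6] showed, with a different algorithm, that a kernel condition alone suffices for learning context free grammars. Lemma 1 applies to covers his idea of refuting each of finitely many false rules by a context.

Other distributional learners do reach non context free languages. Examples are Clark's learner for Distributional Lattice Grammars [7], and Yoshinaka's learner for conjunctive grammars [8], which handles all exact Contextual Binary Feature Grammars. Their guarantees rest on finite sets of contexts. Theorem 2 shows that a finite set of strings, combined as in Definition 1, also goes beyond context free power.

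Two ingredients of Section 4 have classical origins. Admitting all defective encodings because defects can be guessed follows Hartmanis [9]. Counting exchanges of subtrees is the method of the interchange lemma of Ogden, Ross and Winklmann [10]. A single exchange does not suffice here, since it leaves violated links and so stays inside the language.

We do not know whether a language with both a finite kernel and the finite context property must be context free. Nor do we know whether Algorithm 1 can succeed on every presentation of a language with no finite kernel.

**Linguistics.** The language $L_*$ is artificial and its alphabet is very large. It shows that the learner is not confined to context free languages, but it offers no model of a natural construction. Theorem 1 says that every long sentence of a language with a finite kernel can be shortened by one bounded local substitution, and this excludes simple patterns such as $a^nb^nc^nd$. For such patterns the advice in [1] to seek richer features remains appropriate.

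## References

1. Clark, A., Eyraud, R., Habrard, A.: A polynomial algorithm for the inference of context free languages. In: Proceedings of ICGI 2008. LNCS 5278, Springer (2008) 29–42
2. Clark, A., Eyraud, R., Habrard, A.: Using contextual representations to efficiently learn context-free languages. Journal of Machine Learning Research **11** (2010) 2707–2744
3. Okhotin, A.: Conjunctive grammars. Journal of Automata, Languages and Combinatorics **6**(4) (2001) 519–535
4. Dahlhaus, E., Warmuth, M.K.: Membership for growing context-sensitive grammars is polynomial. Journal of Computer and System Sciences **33** (1986) 456–472
5. Gold, E.M.: Language identification in the limit. Information and Control **10** (1967) 447–474
6. Yoshinaka, R.: Towards dual approaches for learning context-free grammars based on syntactic concept lattices. In: Proceedings of DLT 2011. LNCS 6795, Springer (2011) 429–440
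7. Clark, A.: Efficient, correct, unsupervised learning of context-sensitive languages. In: Proceedings of CoNLL 2010 (2010) 28–37
8. Yoshinaka, R.: Distributional learning of conjunctive grammars and contextual binary feature grammars. Journal of Computer and System Sciences **104** (2019) 359–374
9. Hartmanis, J.: Context-free languages and Turing machine computations. In: Proceedings of Symposia in Applied Mathematics 19, AMS (1967) 42–51
10. Ogden, W., Ross, R.J., Winklmann, K.: An "interchange lemma" for context-free languages. SIAM Journal on Computing **14**(2) (1985) 410–415
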